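# Tight Minimax Regret and the Price of Adapting to Homogeneity in Linear Mixture Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the regret bounds for linear mixture Markov decision processes (MDPs) can be improved. For dimension $d$, episode length $H$ and $T=KH$ steps, Zhou, Gu and Szepesvári (2021) identified the minimax regret as $dH\sqrt T$, up to logarithmic factors and for large $d$ and $T$. We prove a larger lower bound and match it up to an absolute constant. Whenever $K\ge\max\{d^3,H\}$, the minimax regret is $\Theta(\min\{T,\mathcal R\})$, where
$$\mathcal R=H\sqrt{d(d+\log H)\,T\log K}.$$
The lower bound also rules out doing better on easy instances. An algorithm with regret $R_0$ on homogeneous MDPs has worst-case regret $\Omega(\min\{T,\mathcal R^2/R_0\})$, and this trade-off is attained. Hence an algorithm that is optimal for homogeneous MDPs loses the whole factor $\sqrt H$ that Bernstein bonuses save in the inhomogeneous case. For discounted MDPs we show that the minimax regret is $\Theta(d\sqrt{T\log T}/(1-\gamma)^{1.5})$.

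## 1 Introduction

A basic goal of reinforcement learning (RL) theory is to determine how much reward must be lost while an environment is being learned. For tabular episodic MDPs the answer has been known up to logarithmic factors since Azar et al. (2017). Zamir et al. (2026) recently removed the logarithms from the leading term.

For large state spaces, Zhou, Gu and Szepesvári (2021), hereafter ZGS, studied linear mixture MDPs, whose transition kernel at each stage is an unknown combination of $d$ known kernels. They proved the lower bound $\Omega(dH\sqrt T)$. Their algorithm UCRL-VTR$^+$ matches it up to logarithmic factors when $d\ge H$ and $T\ge d^4H^2+d^3H^3$.

Two further improvements look plausible. The logarithms might be removable, as in the tabular case. Also, the smaller regret $\tilde O(d\sqrt{HT})$ is possible when all stages are known to share one kernel (Zhou and Gu, 2022). One might hope to keep the ZGS guarantee and still gain this factor $\sqrt H$ when the stages happen to agree. This leads to our question:

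> *By how much can the ZGS guarantee be improved, either in the worst case or on homogeneous instances?*

We show that neither improvement is possible, and we determine what is possible up to absolute constants. Define
$$\mathcal R_{\rm hom}=d\sqrt{HT\log K},\qquad \mathcal R_{\rm inh}=H\sqrt{d(d+\log H)\,T\log K}.$$
Our contributions are the following.

- We construct a family of hard MDPs whose observations, averaged over the family, have exactly the same law as those of one homogeneous MDP. It gives the lower bound $\Omega(\min\{T,\mathcal R_{\rm inh}\})$. The quantity $\mathcal R_{\rm inh}$ exceeds the ZGS bound by the factor $\sqrt{(1+d^{-1}\log H)\log K}$.
- The same family shows that regret $R_0$ on that one homogeneous MDP forces worst-case regret $\Omega(\min\{T,\mathcal R_{\rm inh}^2/R_0\})$.
- We give an algorithm that attains this trade-off for every $R_0\in[\mathcal R_{\rm hom},\mathcal R_{\rm inh}]$, with no additional logarithm. It needs only $K\ge\max\{d^3,H\}$, which includes the whole range in which UCRL-VTR$^+$ is known to be nearly optimal.
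- We determine the minimax regret of discounted linear mixture MDPs up to a constant.

To our knowledge, these are the first regret bounds for linear mixture MDPs that match up to constants.

Sections 2 and 3 cover prior work and definitions. Section 4 develops the tools, and Sections 5 and 6 apply them to episodic and discounted MDPs. Full proofs are in the appendices.

**Notation.** The letters $c,C$ and the symbols $O,\Omega,\Theta$ hide only positive absolute constants, while $\tilde O$ also hides logarithms. We write $\|x\|_\Sigma^2=x^\top\Sigma x$ and $x^+=\max\{x,0\}$. The point of $[a,b]$ nearest to $x$ is $[x]_{[a,b]}$. We set $D=d+\log H$.

## 2 Related Work

**Linear mixture MDPs.** The UCRL-VTR algorithm (Jia et al., 2020; Ayoub et al., 2020) has regret $\tilde O(dH^{3/2}\sqrt T)$ in the inhomogeneous setting, which ZGS improved by $\sqrt H$. Later work gave horizon-free bounds (Zhou and Gu, 2022), variance-dependent bounds (Zhao et al., 2023) and nearly minimax Bayesian bounds (Goo and Hong, 2026). All leave logarithmic gaps. In the discounted setting the best lower bound we know is $\Omega(d\sqrt T/(1-\gamma)^{1.5})$ (Zhou, He and Gu, 2021).

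**Logarithmic factors in linear bandits.** Li et al. (2019) proved the lower bound $\Omega(\sqrt{dT\log T\log n})$ for $n\le2^{d/2}$ arms. Zhang (2022) proved the upper bound $O(d\sqrt{T\log T})$. We take from Li et al. the idea of reusing one parameter at successively finer scales. Lattimore (2023) showed that adaptive covariates make self-normalized bounds tight, and Jin (2026) built hard action sets from the current posterior. Letting the agent choose the stage at which it takes a risk follows Domingues et al. (2021).

**The price of adaptivity.** Product trade-offs between two regrets are known for multi-armed bandits (Lattimore, 2015) and for model selection (Marinov and Zimmert, 2021; Zhu and Nowak, 2022). The closest result is that of Cutkosky et al. (2022) for a linear bandit on the ball with a hint. There the product is $dT$, well below the squared minimax regret $d^2T$, so a hint can be used for free. In our setting the product equals the squared minimax regret.

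**Algorithmic ingredients.** Our estimator combines an online Newton step (Hazan et al., 2007), weights that depend on uncertainty (Zhou and Gu, 2022), and discounting of old data (Russac et al., 2019). Using a bonus that is quadratic in the confidence width follows Lee and Oh (2025).

## 3 Preliminaries

**Linear mixture MDPs.** We use the definitions of ZGS. The state space $\mathcal S$ is countable and the action space $\mathcal A$ is finite. A known feature map $\phi(s'|s,a)\in\mathbb R^d$ satisfies
$$\Big\|\sum_{s'}\phi(s'|s,a)V(s')\Big\|_2\le1\quad\text{for all }(s,a)\text{ and all }V:\mathcal S\to[0,1].\tag{1}$$
Let $\mathcal B$ be the compact convex set of all $\theta$ with $\|\theta\|_2\le B$ for which $P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$ is a transition kernel. Throughout, $d\ge3$ and $B\ge2$.

**Episodic MDPs.** Stage $h\le H$ has an unknown parameter $\theta_h^*\in\mathcal B$ and a known reward $r_h(s,a)\in[0,1]$. The MDP is *homogeneous* if $\theta_1^*=\dots=\theta_H^*$. In episode $k$ the environment picks the initial state $s_1^k$, which may depend on the past, and the agent picks a policy $\pi^k$. With the usual value functions,
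$$\mathrm{Regret}(M,K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

Fix $d,H,K,B$. We call $(R_0,R_1)$ *achievable* if some algorithm has expected regret at most $R_0$ on all homogeneous instances and at most $R_1$ on all instances. An instance includes the feature map, the rewards and the rule for initial states. The minimax regret is the infimum of the $R$ for which $(R,R)$ is achievable.

**Discounted MDPs.** There is one parameter $\theta^*\in\mathcal B$, a known reward $r(s,a)\in[0,1]$ and a single trajectory. Put $\bar H=1/(1-\gamma)$. The regret is $\sum_{t\le T}[V^*(s_t)-V_t^\pi(s_t)]$, where $V_t^\pi(s_t)$ is the algorithm's expected discounted reward from time $t$, given the history.

## 4 Obstacles and New Tools

### 4.1 What the Existing Bounds Miss

The hard MDP of ZGS embeds $\Omega(H)$ linear bandits, each used at a single scale. Three further effects are available.

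1. Once a parameter has been learned to some accuracy, the features can magnify the remaining error. This can be repeated about $\log K$ times.
2. If the agent chooses among many stages, the optimal policy benefits from the largest of many estimation errors. This replaces one factor $d$ by $d+\log H$.
3. If the features are centered at the posterior mean, each outcome is a fair coin given the past. The agent then learns nothing about whether the MDP is homogeneous.

For the upper bound, the self-normalized inequality of ZGS has squared radius at least of order $d\log K$. The elliptical potential contributes a second factor $d\log K$. A matching algorithm can afford only one of these logarithms.

### 4.2 Posterior Tails and Majority Votes

The first lemma says that a posterior of bounded curvature keeps substantial mass away from any guess. The second converts many small biases into a larger advantage.

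**Lemma 4.1.** *Let $\mu$ have a smooth positive density $f$ on $[-1,1]^\ell$. Suppose $\partial_i^2\log f\ge-\kappa/(2\sigma^2)$, where $\kappa\ge0$ and $0<\sigma\le1/4$. Then for every real $u$,*
$$\Pr(|\mu_i-u|\ge\sigma)\ge\tfrac12e^{-\kappa}\Pr(|\mu_i|\le1/2).$$

**Lemma 4.2.** *Let $m$ be odd and $mb^2\le1/2$. Let $y_1,\dots,y_m$ be independent signs with $\mathbb Ey_j\ge u_j$, where $u_j\in[0,b]$. Then*
$$\Pr\Big(\sum_jy_j>0\Big)\ge\frac12+\frac1{4\sqrt m}\sum_ju_j.$$

*Proof.* See Appendices A.1 and A.2. ∎

### 4.3 An Estimator That Forgets

Put $L=\log(4dT^2B^2)$ and $\beta_{\min}=16d+8L$, and fix $\beta\ge\beta_{\min}$. The estimator stores a pair $(\hat\theta,\Sigma)$, starting from any $\hat\theta\in\mathcal B$ and $\Sigma=I/B^2$. For a state-action pair $z$, and for the states $s'$ with $\phi(s'|z)\ne0$, define
$$w(s')=\|\phi(s'|z)\|_{\Sigma^{-1}},\qquad \bar p(s')=P_{\hat\theta}(s'|z)+\sqrt\beta\,w(s'),$$
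$$F=\sum_{s'}\frac{\phi(s'|z)\phi(s'|z)^\top}{\bar p(s')},\qquad \chi(z)=\operatorname{tr}(\Sigma^{-1}F)=\sum_{s'}\frac{w(s')^2}{\bar p(s')}.$$
On observing a transition from $z$ to $s'$, the estimator performs three steps.

1. Set $\tau=\min\{\chi(z),1/\beta\}$, $\alpha=\tau/\chi(z)$ and $\Sigma_+=\Sigma+\alpha F$.
2. Replace $\hat\theta$ by the projection onto $\mathcal B$, in the norm $\|\cdot\|_{\Sigma_+}$, of
$$\tilde\theta=\hat\theta+\alpha\Sigma_+^{-1}\big(\phi(s'|z)/\bar p(s')-F\hat\theta\big).$$
3. Replace $\Sigma$ by $\lambda\Sigma_+$, where $\lambda=\exp(-\tau/(4d)-\rho)$. Here $\rho=L/K$ at the estimator's first update in each episode, and $\rho=0$ otherwise.

**Theorem 4.3.** *Let $T\ge K\ge2L$. Give the estimator $K$ nonempty episodes, containing at most $T$ transitions in expectation. The pairs $z$ may be chosen adaptively, and next states are drawn from $P_{\theta^*}$ with $\theta^*\in\mathcal B$. Let $Z=\|\hat\theta-\theta^*\|_\Sigma^2$, let $Z_k$ be its value at the start of episode $k$, and let $\mathcal E$ be the event that $Z\le\beta$ at all times. Then*
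$$\mathbb E\sum_{\rm updates}\tau\le8dL,\qquad \Pr(\mathcal E^c)\le\frac1T,\qquad \frac1K\sum_{k=1}^K\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{Z_k/8}\big]\le e^{4d}.$$

*Proof.* See Appendix A.3. ∎

**Remark 4.4.** In a typical episode the squared error is $O(d)$, with no logarithm. Forgetting costs only a constant factor in the potential $\sum\tau$.

## 5 Tight Bounds for Episodic MDPs

### 5.1 The Algorithm

We maintain two models. Model 0 is a single estimator, with parameter $\beta_0$, that receives all transitions. Model 1 has a separate estimator, with parameter $\beta_1$, for each stage.

At the start of an episode, let $\chi_h^j$ be the function $\chi$ that model $j$ assigns to stage $h$. For a trajectory define
$$\bar r=\frac1H\sum_hr_h(s_h,a_h),\qquad X^j=\beta_j\sum_h\chi_h^j(s_h,a_h).$$
Let $\hat{\mathbb E}^j_\pi$ denote expectation under policy $\pi$ and the estimated kernels of model $j$, from the current initial state.

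**Algorithm 1** (with tolerance $\Delta\in[0,\infty]$). In each episode:

1. Observe the initial state. For $j=0,1$ define $U^j(\pi)=\hat{\mathbb E}^j_\pi[\bar r+23\min\{1,X^j\}]$.
2. Follow a policy that maximizes, to within $1/K$, the index
$$U(\pi)=\big[U^0(\pi)\big]_{[U^1(\pi)-\Delta,\ U^1(\pi)+\Delta]}.$$
3. Update both models with the observed transitions.

Thus the homogeneous model is trusted as long as it stays within $\Delta$ of the general one.

### 5.2 Regret Upper Bound

**Theorem 5.1.** *Let $K\ge2L$ and $\beta_0,\beta_1\ge\beta_{\min}$.*

*(a) On every instance, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}\le CH\big(K\Delta+KD/\beta_1+\beta_1dHL\big).$$

*(b) If the instance is homogeneous and $\Delta\ge768D/\beta_1$, then*
$$\mathbb E\,\mathrm{Regret}\le CH\big(Kd/\beta_0+\beta_0dL+\beta_1dHL+K/(H\beta_1)\big).$$
*The last two terms can be omitted when $\Delta=\infty$.*

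*Proof.* See Appendix B.1. ∎

**Remark 5.2.** For the minimax rate alone one can take $\Delta=0$. The search over policies can then be replaced by one pass of value iteration (Appendix B.1). The algorithm still uses sums over next states and projections onto $\mathcal B$. We do not claim that it is efficient in the oracle model of ZGS.

### 5.3 Lower Bound

The next theorem is our main result.

**Theorem 5.3.** *There is an absolute constant $c_1>0$ with the following property. Let $H\ge2$, $K\ge1$ and $0<\epsilon\le1/32$. There are linear mixture MDPs $M_0$ and $\{M_\mu\}$, with $B=2$ and common features and rewards, such that $M_0$ is homogeneous and every algorithm satisfies*
$$\mathbb E\,\mathrm{Regret}(M_0,K)\ge c_1\frac{d(d+\log H)H^2\log(H/\epsilon)}{\epsilon}\quad\text{or}\quad\sup_\mu\mathbb E\,\mathrm{Regret}(M_\mu,K)\ge c_1\epsilon T.$$
*In these instances, each episode starts in the state where the previous one ended.*

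We describe the construction here and analyze it in Appendix B.2.

**Parameters.** Let $n=d-2$. Choose an odd $m$ and an integer $g\ge m$ with $J:=gm\le H/2$. Each stage $h\le J$ has an unknown vector $\mu_h\in[-1,1]^n$. Its coordinates are divided into *blocks* of size $\ell$, where
$$(\ell,\kappa)=\begin{cases}(n,\ 1)&\text{if }n>\log m,\\(1,\ 1+\log(ng))&\text{otherwise.}\end{cases}$$
Set
$$b=\frac\epsilon{\sqrt m},\qquad\omega=\frac{4b^2}{\ell^2\kappa},\qquad\sigma_t=\frac{e^{-\omega t}}4,\qquad N=\Big\lceil\frac1\omega\log\frac{m^{1/4}}{16\epsilon}\Big\rceil,\qquad\eta=\frac\epsilon{224}.$$

**An episode.** At stage 1 the agent may *opt out*, in which case it receives reward $\frac12+\eta$ at every stage $h>J$. Otherwise it *plays*.

The first $J$ stages form $m$ groups of $g$ consecutive stages. A playing agent places exactly one *bet* in each group, at a stage of its choice, and waits at the other stages. A bet at stage $h$ names a block of $\mu_h$ and a sign for each coordinate in that block. It produces an outcome $y\in\{\pm1\}$.

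If the $m$ outcomes have positive sum, the agent *wins* and receives reward 1 at every stage $h>J$. All other rewards are zero. An action that breaks these rules is replaced by a fixed legal action.

**A bet.** Suppose the chosen block has received $t$ bets in earlier episodes. Call it *live* if $t<N$. Let $a\in\{0,\pm1\}^n$ contain the chosen signs on the block and zeros elsewhere. Put $x=ba/(\ell\sigma_t)$ if the block is live, and $x=0$ otherwise. In $M_\mu$,
$$\Pr(y)=\tfrac12\big(1+y\langle x,\mu_h-\bar\mu\rangle\big).\tag{2}$$
The center $\bar\mu$ is defined recursively. It is the mean of the density on $[-1,1]^n$ proportional to the product of the factors (2) from all earlier bets at stage $h$. In $M_0$, every outcome is a fair coin.

**States and features.** The state is the record of all actions and outcomes since the start of the first episode. So $\mathcal S$ is countable, and $x$, $\bar\mu$, the stage and the reward are known functions of the state and action.

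The choice of $N$ gives $\|x\|_1\le m^{-1/4}/4$. Since $n/\ell\le\sqrt m$, we have for all $\mu_h\in[-1,1]^n$
$$|\langle x,\mu_h-\bar\mu\rangle|\le\tfrac12,\qquad|\langle x,\bar\mu\rangle|\le\tfrac14,\qquad\sqrt n\,\|x\|_2\le\tfrac14.\tag{3}$$
Give outcome $y$ of a bet the feature
$$\tfrac12\big(1/\sqrt2,\ -y\langle x,\bar\mu\rangle,\ y\sqrt n\,x\big).$$
Give each deterministic transition the feature $(1/\sqrt2,0,0)$, and each impossible transition the feature $0$. Then (1) follows from (3).

The MDP $M_\mu$ has $\theta_h=(\sqrt2,1,\mu_h/\sqrt n)$, where $\mu_h=\mu_1$ for $h>J$. The MDP $M_0$ has $\theta_h=(\sqrt2,0,0)$ for all $h$. These vectors have norm at most 2, and by (3) they define valid kernels at every state.

### 5.4 The Regret Frontier

**Theorem 5.4.** *Let $H\ge2$, $K\ge\max\{d^3,H\}$ and $B\le K$.*

*(i) Every achievable pair satisfies $R_0\ge c\,\mathcal R_{\rm hom}$ and $R_1\ge c\min\{T,\mathcal R_{\rm inh}^2/R_0\}$.*

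*(ii) For every $R\in[\mathcal R_{\rm hom},\mathcal R_{\rm inh}]$, the pair $(CR,\ C\min\{T,\mathcal R_{\rm inh}^2/R\})$ is achievable.*

*In particular, the minimax regret is $\Theta(\min\{T,\mathcal R_{\rm inh}\})$ over all instances and $\Theta(\mathcal R_{\rm hom})$ over homogeneous instances.*

*Proof.* See Appendix B.3. ∎

**Remark 5.5.** Suppose $T$ is large enough that $\mathcal R_{\rm inh}/T$ is small. An algorithm with worst-case regret $O(\mathcal R_{\rm inh})$ then has regret $\Omega(\mathcal R_{\rm inh})$ on a homogeneous MDP, so it gains nothing from homogeneity. Conversely, an algorithm with regret $O(\mathcal R_{\rm hom})$ on homogeneous MDPs has worst-case regret
$$\Omega\big(\min\{T,\ (d+\log H)H^{3/2}\sqrt{T\log K}\}\big).$$
Up to logarithms, this is the rate of UCRL-VTR that ZGS set out to improve.

## 6 Tight Bounds for Discounted MDPs

Our hard episodes follow one another without a reset. They therefore also define a discounted MDP, in which the environment makes no choices after the first state.

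**Theorem 6.1.** *Let $\gamma\ge1/2$, $T\ge\bar H\max\{d^3,\bar H\}$ and $B\le T$. The minimax expected regret of discounted linear mixture MDPs is*
$$\Theta\Big(\frac{d\sqrt{T\log T}}{(1-\gamma)^{1.5}}\Big).$$

*Proof.* See Appendix C. ∎

**Remark 6.2.** In the regime where the UCLK$^+$ algorithm of ZGS is nearly optimal, its logarithmic factors can be reduced to $\sqrt{\log T}$ by a different algorithm, and no further.

## 7 Conclusion and Future Work

We determined the minimax regret of episodic and discounted linear mixture MDPs up to absolute constants. We also determined the full trade-off between homogeneous and worst-case performance.

Three questions are left open here. Our episodic lower bound uses initial states that depend on the past, so it does not apply when the initial state is fixed. We have not matched the bounds for $K<d^3$. Finally, we do not know whether the constant-factor rates can be attained efficiently with only an integration oracle.

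## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 4.1

Let $A=\{\mu:|\mu_i-u|<\sigma,\ |\mu_i|\le1/2\}$. For $\mu\in A$, both points $\mu\pm2\sigma e_i$ lie in the cube. The curvature assumption gives
$$\log f(\mu+2\sigma e_i)+\log f(\mu-2\sigma e_i)\ge2\log f(\mu)-2\kappa.$$
By the AM-GM inequality, $f(\mu+2\sigma e_i)+f(\mu-2\sigma e_i)\ge2e^{-\kappa}f(\mu)$.

The sets $A\pm2\sigma e_i$ are disjoint subsets of $\{|\mu_i-u|\ge\sigma\}$. Writing $p$ for the probability of this event and integrating over $A$, we get $p\ge2e^{-\kappa}\Pr(A)$. Hence
$$\Pr(|\mu_i|\le1/2)\le p+\Pr(A)\le2e^\kappa p.\qquad∎$$

### A.2 Proof of Lemma 4.2

The probability in question is affine in each mean. Its derivative with respect to the $j$th mean is half the probability that the other signs sum to zero. It is therefore monotone, and we may assume $\mathbb Ey_j=u_j$.

Pair each balanced sign pattern with its negative and apply AM-GM. For means in $[0,b]$, the probability of a tie is at least
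$$2^{-(m-1)}\binom{m-1}{(m-1)/2}\prod_{i\ne j}\sqrt{1-u_i^2}\ \ge\ \frac{\sqrt{1-mb^2}}{\sqrt{2m}}\ \ge\ \frac1{2\sqrt m}.$$
Now integrate along the segment from $0$, where the probability is $1/2$, to $(u_j)_j$. ∎

### A.3 Proof of Theorem 4.3

**The potential.** Apply (1) to the indicators of the sets where one coordinate of $\phi$ is positive or negative. This gives $\sum_{s'}\|\phi(s'|z)\|_2\le2d$. Since $\bar p\ge w\ge\|\phi\|_2/\sqrt{\operatorname{tr}\Sigma}$, we have $\operatorname{tr}F\le2d\sqrt{\operatorname{tr}\Sigma}$.

Thus $\sqrt{\operatorname{tr}\Sigma}$ grows by at most $d$ per update. After $n$ updates it is at most $2nd$, so $\log\det\Sigma$ has grown by at most $d\log(4dn^2B^2)$. By Jensen's inequality, the expected total growth is at most $dL$.

On the other hand, each update increases $\log\det\Sigma$ by at least
$$\log(1+\tau)-\tau/4-d\rho\ \ge\ \tau/4-d\rho.$$
The values of $\rho$ sum to $L$. Therefore $\mathbb E\sum\tau\le8dL$.

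**One update.** Condition on the past and on $z$, and suppose $Z\le\beta$. By Cauchy–Schwarz, $P_{\theta^*}(\cdot|z)\le\bar p$. Put
$$\xi=\alpha\big(\phi(s'|z)/\bar p(s')-F\theta^*\big),\qquad v=\Sigma_+^{-1}\Sigma(\hat\theta-\theta^*),\qquad q=\alpha v^\top Fv.$$
Then $\mathbb E\xi=0$ and $\tilde\theta-\theta^*=v+\Sigma_+^{-1}\xi$. Moreover,
$$Z=\|\Sigma_+v\|^2_{\Sigma^{-1}}\ge\|v\|_\Sigma^2+2q=\|v\|_{\Sigma_+}^2+q.$$
Projection does not increase the distance to $\theta^*$. So the new error satisfies
$$Z'\le\lambda(Z-q+Y),\qquad\text{where }Y=2v^\top\xi+\|\xi\|_{\Sigma^{-1}}^2.$$

Since $\bar p\ge\sqrt\beta w$, we have $\|\xi\|_{\Sigma^{-1}}\le2/\sqrt\beta\le1$ and $|v^\top\xi|\le2$. Since $P_{\theta^*}\le\bar p$, we have $\mathbb E\xi\xi^\top\preceq\alpha F$. It follows that
$$|Y|\le5,\qquad\mathbb EY\le\tau,\qquad\mathbb EY^2\le8q+2\tau.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{(Y-q)/8}\le e^{\tau/4}$. As $\lambda\le1$, Jensen's inequality gives
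$$\mathbb Ee^{Z'/8}\le\exp(\lambda Z/8+\tau/4).$$

Note that $\lambda\le1-\tau/(8d)-\rho/2$. If $Z\ge16d$, the right side of the last display is therefore at most $e^{Z/8-\rho}$. If $Z<16d$, it is at most $e^{Z/8}(1+\tau/2)$, and $e^{Z/8}<e^{2d}$. In both cases,
$$\mathbb Ee^{Z'/8}\le(1-\rho/2)e^{Z/8}+\tfrac12e^{2d}(\tau+\rho).\tag{4}$$

**Summation.** Initially $Z\le4$. Sum (4) until the data end or $Z$ first exceeds $\beta$. If the number of updates is unbounded, truncate it and use Fatou's lemma. We obtain
$$e^{\beta/8}\Pr(\mathcal E^c)+\frac L{2K}\sum_k\mathbb E\big[\mathbf 1_{\mathcal E}e^{Z_k/8}\big]\le e^{1/2}+\tfrac12e^{2d}(8dL+L)\le5dLe^{2d}.$$
Hence $\Pr(\mathcal E^c)\le5dLe^{-L}\le1/T$. The last claim follows from $10de^{2d}\le e^{4d}$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

Fix an episode and one of the two models, and drop the superscript $j$. Let $(\hat\theta_h,\Sigma_h)$ be its estimate for stage $h$ at the start of the episode. Put
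$$\zeta=\max_h\|\hat\theta_h-\theta_h^*\|^2_{\Sigma_h}/\beta.$$
Under the true kernels, define $v(\pi)=\mathbb E_\pi\bar r$ and $W(\pi)=\mathbb E_\pi\min\{1,X\}$.

**Lemma B.1.** *Suppose $\zeta\le1$. Let $P,Q$ be the true and estimated trajectory laws of a policy, in either order. Then*
$$\mathrm{TV}(P,Q)\le\zeta+23\,\mathbb E_P\min\{1,X\}.$$
*Consequently, the index $U^j$ of this model satisfies*
$$v(\pi)-\zeta\le U^j(\pi)\le v(\pi)+24\zeta+575W(\pi).\tag{5}$$

*Proof.* At stage $h$, let $p,q$ be the next-state laws under $P,Q$, and let $\hat p$ be the estimated one. Put $x_h=\beta\chi_h(s_h,a_h)$. We have $|p-q|\le\sqrt{\zeta\beta}\,w$ and $p,q\le\bar p$.

Call $s'$ *heavy* if $\hat p(s')\ge2\sqrt\beta w(s')$, and *light* otherwise. At a light state, $\bar p<3\sqrt\beta w$, so $\bar p\le9\beta w^2/\bar p$. Hence the light states have total mass at most $9x_h$ under both $p$ and $q$. At a heavy state, $q/p\ge1/2$ and $p\ge\bar p/3$.

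Let $\delta_h=q(s_{h+1})/p(s_{h+1})-1$ if $s_{h+1}$ is heavy, and $\delta_h=0$ otherwise. Under $P$, conditionally on the trajectory up to $(s_h,a_h)$,
$$|\mathbb E\delta_h|\le9x_h,\qquad\mathbb E\delta_h^2\le3\zeta x_h.$$

Let $\nu$ be the first $h$ with $x_1+\dots+x_h>1$, or $H+1$ if there is none. Put $W_P=\mathbb E_P\min\{1,X\}$. Then $P(\nu\le H)\le W_P$ and $\mathbb E_P\sum_{h<\nu}x_h\le W_P$. So, outside an event of probability at most $10W_P$, we have $\nu=H+1$ and all transitions are heavy. In that case
$$\log(Q/P)=\sum_{h<\nu}\log(1+\delta_h)\ge\sum_{h<\nu}(\delta_h-\delta_h^2).$$
We use $\mathrm{TV}=\mathbb E_P(1-Q/P)^+$ and $1-e^x\le-x$, and split $\sum_{h<\nu}\delta_h$ into a martingale and its drift. This gives
$$\mathrm{TV}\le10W_P+\sqrt{3\zeta W_P}+9W_P+3\zeta W_P\le\zeta+23W_P.$$

For the first inequality in (5), take $P$ to be the estimated law and use $\bar r\in[0,1]$. For the second, take $P$ to be the true law and use $\bar r+23\min\{1,X\}\in[0,24]$. ∎

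**Lemma B.2.** *In each episode, $\min\{1,X^1\}\le\beta_1\sum\tau$, where the sum is over that episode's updates of model 1. If the MDP is homogeneous and model 0 has $Z\le\beta_0$ throughout the episode, then $\min\{1,X^0\}\le8\beta_0\sum\tau$, with the sum over the updates of model 0.*

*Proof.* The first claim follows from $\beta_1\tau=\min\{1,\beta_1\chi\}$.

For the second, we may assume $\sum\tau<1/\beta_0$. Then each $\tau$ equals the current value of $\chi$. Since $\Sigma_+\preceq(1+\tau)\Sigma$, the current matrix is at most twice the matrix at the start of the episode. Thus $w_{\rm start}\le\sqrt2\,w_{\rm current}$.

Let $p^*$ be the true transition probability, and put $\psi(w)=w^2/(p^*+\sqrt{\beta_0}w)$. This function is increasing, and $\psi(\sqrt2w)\le2\psi(w)$. When $Z\le\beta_0$, we have $\psi(w)/2\le w^2/\bar p\le2\psi(w)$. Together these facts give $\chi_{\rm start}\le8\chi_{\rm current}$ at every visited pair. ∎

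*Proof of Theorem 5.1.* Let $\mathcal E$ be the intersection of the events of Theorem 4.3 for the $H$ estimators of model 1. In part (b), include also the event for model 0. Then $\Pr(\mathcal E^c)\le2/K$, so $\mathcal E^c$ contributes at most $2H$ to the expected regret.

Write $\zeta_k^j$ for $\zeta$ in episode $k$, and $W_k^j=W^j(\pi^k)$. Put $e_k=(\zeta_k^1-32D/\beta_1)^+$. Theorem 4.3 and the inequality $x^+\le8e^{x/8}$ give
$$\sum_k\mathbb E[\mathbf 1_{\mathcal E}e_k]\le\frac{8KHe^{4d-4D}}{\beta_1}\le\frac{8K}{H\beta_1}.$$
By Lemma B.2 and Theorem 4.3, $\sum_k\mathbb EW_k^1\le8\beta_1dHL$. In the homogeneous case the same arguments give
$$\sum_k\mathbb E[\mathbf 1_{\mathcal E}\zeta_k^0]\le\frac{(32d+8)K}{\beta_0},\qquad\sum_k\mathbb EW_k^0\le64\beta_0dL+2.$$

(a) We have $|U-U^1|\le\Delta$. On $\mathcal E$, inequality (5) and the choice of $\pi^k$ give
$$v(\pi^*)-v(\pi^k)\le1/K+2\Delta+25\zeta_k^1+575W_k^1.$$
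Use $\zeta^1_k\le32D/\beta_1+e_k$, sum over $k$ and multiply by $H$.

(b) We have $\min\{U^0,U^1+\Delta\}\le U\le\max\{U^0,U^1-\Delta\}$. Since $\Delta\ge24\cdot32D/\beta_1$, inequality (5) gives, on $\mathcal E$,
$$U(\pi^*)\ge v(\pi^*)-\zeta_k^0-e_k,$$
$$U(\pi^k)\le v(\pi^k)+24(\zeta_k^0+e_k)+575(W_k^0+W_k^1).$$
Combine these with $U(\pi^*)\le U(\pi^k)+1/K$ and sum over $k$. If $\Delta=\infty$, then $U=U^0$, and the terms $e_k$ and $W_k^1$ do not appear. ∎

*Justification of Remark 5.2.* Use model 1 to compute
$$Q_h=\min\{24,\ r_h/H+23\beta_1\chi_h^1+P_{\hat\theta_h}V_{h+1}\},\qquad V_h=\max_aQ_h,\qquad V_{H+1}=0.$$
Backward induction and Jensen's inequality give $V_1\ge\hat{\mathbb E}^1_\pi\min\{24,\bar r+23X^1\}\ge U^1(\pi)$ for every $\pi$. For the greedy policy, unrolling the recursion until $\nu$ gives $V_1\le\hat{\mathbb E}^1_\pi[\bar r+47\min\{1,X^1\}]$. By Lemma B.1, the proof of (a) applies to the greedy policy with larger constants.

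### B.2 Proof of Theorem 5.3

Draw $\mu_1,\dots,\mu_J$ independently and uniformly from $[-1,1]^n$, and run the algorithm in $M_\mu$. Call this experiment the *mixture*. Let $G=gn/\ell$ be the number of blocks in a group. Let $K_{\rm play}$ be the expected number of episodes in which the algorithm plays in $M_0$.

**Lemma B.3.** *The history has the same law in the mixture as in $M_0$. In the mixture, the algorithm's expected reward at each stage $h>J$ is at most $\frac12+\eta$. Moreover,*
$$\mathbb E\,\mathrm{Regret}(M_0,K)=(H-J)\,\eta\,K_{\rm play}.$$

*Proof.* The algorithm's choices and the initial states depend on $\mu$ only through the history. By Bayes' rule, the posterior of $\mu$ is therefore proportional to the product of the observed factors (2). Each factor involves one block, so the blocks are independent under the posterior, and $\bar\mu$ is the posterior mean of $\mu_h$.

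Averaging (2) over the posterior gives exactly $1/2$, whichever bet is chosen. Induction over the steps shows that the two laws agree.

With fair outcomes and $m$ odd, every way of playing wins with probability $1/2$. The remaining claims follow. ∎

**Lemma B.4.** *Suppose $K_{\rm play}\le GN/4$. For $k\le K$, let $p_k^*$ be the largest winning probability in $M_\mu$ from $s_1^k$. Then $\mathbb Ep_k^*\ge\frac12+2\eta$ in the mixture.*

*Proof.* Condition on the history before episode $k$. Let $i$ range over the $nJ$ coordinates of $\mu$, and let $q_i$ be the posterior probability that $|\mu_i|\le1/2$. Call $i$ *far* if its block is live and $|\mu_i-\bar\mu_i|\ge\sigma_t$, where $t$ is the number of earlier bets on that block.

*Step 1: far coordinates are likely.* Let $f$ be the posterior density of a live block. By (3), each factor $1+y\langle x,\mu_h-\bar\mu\rangle$ is at least $1/2$. Hence
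$$\partial_i^2\log f\ge-\sum_{j=0}^{t-1}\frac{4b^2}{\ell^2\sigma_j^2}\ge-\frac{4b^2}{\ell^2\sigma_t^2}\cdot\frac1{2\omega}=-\frac\kappa{2\sigma_t^2}.$$
By Lemma 4.1, a coordinate $i$ of a live block is far with posterior probability at least $\frac12e^{-\kappa}q_i$.

*Step 2: each group offers a good bet.* For group $j$, let $u_j\in[0,b]$ be $b$ times the largest fraction of far coordinates in any of its blocks. Betting on that block with the signs of $\mu_h-\bar\mu$ gives an outcome with mean at least $u_j$.

Let $\bar q_j$ be the average of $q_i\mathbf 1\{\text{the block of }i\text{ is live}\}$ over the $ng$ coordinates of the group. If $(\ell,\kappa)=(n,1)$, we bound the maximum over blocks by their average and get $\mathbb Eu_j\ge b\bar q_j/(2e)$. Otherwise the blocks are single coordinates, which are independent under the posterior. Then
$$\mathbb Eu_j=b\Pr(\text{some coordinate of the group is far})\ge b\big(1-e^{-\bar q_j/(2e)}\big).$$
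In both cases $\mathbb Eu_j\ge b\bar q_j/7$.

*Step 3: the bets combine.* For fixed $\mu$, these $m$ bets have independent outcomes, because a bet does not change the center or the count of any other block. By Lemma 4.2,
$$\mathbb E[p_k^*\mid\text{history}]\ge\frac12+\frac\epsilon{28}\cdot\frac1m\sum_j\bar q_j.$$

*Step 4: few blocks stop being live.* Now average over the history. We have $\mathbb Eq_i=1/2$. Each group receives one bet per episode played, and a block stays live until it has received $N$ bets. By Lemma B.3, the expected fraction of blocks in a group that are no longer live is at most $K_{\rm play}/(GN)\le1/4$. Hence $\mathbb E\bar q_j\ge1/4$, and
$$\mathbb Ep_k^*\ge\frac12+\frac\epsilon{112}=\frac12+2\eta.\qquad∎$$

*Proof of Theorem 5.3.* Recall that $H-J\ge H/2$. If $K_{\rm play}\le GN/4$, the two lemmas show that the expected regret in the mixture is at least $\eta T/2$. Otherwise,
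$$\mathbb E\,\mathrm{Regret}(M_0,K)\ge\frac{H\eta\,GN}8\ge\frac{H\eta}{32\epsilon^2}\,Jn\,\ell\kappa\,\log\frac{m^{1/4}}{16\epsilon}.\tag{6}$$

Let $m$ be the largest odd integer with $m^2\le\lfloor H/2\rfloor$, and let $g=\lfloor\lfloor H/2\rfloor/m\rfloor$. Then $g\ge m\ge\sqrt{H/27}$ and $J\ge H/6$. We also have
$$n\ge d/3,\qquad\ell\kappa\ge\max\{n,\log m\}\ge c(d+\log H),\qquad\log\frac{m^{1/4}}{16\epsilon}\ge\frac1{10}\log\frac H\epsilon,$$
where the last inequality uses $\epsilon\le1/32$. Substituting these bounds into (6) completes the proof. ∎

### B.3 Proof of Theorem 5.4

**The homogeneous lower bound.** Use the construction with
$$m=g=1,\qquad\epsilon=\frac d{64}\sqrt{\frac{\log K}K}.\tag{7}$$
Then $J=G=1$, so every $M_\mu$ is homogeneous. Since $d\le K^{1/3}$ and $\sqrt{\log K}\le2K^{1/12}$, we have $16\epsilon\le K^{-1/12}/2$. Thus $\epsilon\le1/32$, and
$$N\ge\frac{n^2}{4\epsilon^2}\cdot\frac{\log K}{12}\ge9K.$$
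So Lemma B.4 applies to every algorithm. Together with Lemma B.3, it gives $R_0,R_1\ge\eta T/2\ge c\,\mathcal R_{\rm hom}$.

**The trade-off.** Put $\epsilon=2R_1/(c_1T)$. If $\epsilon>1/32$, then $R_1\ge cT$. Otherwise the second alternative in Theorem 5.3 is impossible, and the first gives
$$R_0R_1\ge c\,dDH^3K\log(H/\epsilon).$$
This proves (i) when $H/\epsilon\ge K^{1/12}$. In the remaining case $R_1\ge cH^2K^{11/12}$, and the homogeneous lower bound gives
$$R_0R_1\ge c\,dH^3K\cdot K^{5/12}\sqrt{\log K}.$$
This is $\Omega(\mathcal R_{\rm inh}^2)$ because $D\le K^{1/3}+\log K$.

**Achievability.** The assumptions imply $L=\Theta(\log K)$. If $K<2L$, then $K$ is bounded by a constant and the trivial bound $T$ suffices. Otherwise take $\beta_0=\sqrt{K/L}+\beta_{\min}$. Since $K\ge d^3$,
$$Kd/\beta_0+\beta_0dL=O(d\sqrt{KL}).\tag{8}$$
If $\mathcal R_{\rm inh}^2/R\ge T$, take $\Delta=\infty$ and apply Theorem 5.1(b).

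Otherwise $r:=R/H$ satisfies both $r\ge dDH\log K$ and $r\ge d\sqrt{K\log K}$. We claim that $\beta_{\min}dHL=O(r)$. The term $d^2HL$ is covered by the first inequality. The term $dHL^2$ is covered by the first when $H\ge K^{1/4}$, and by the second when $H<K^{1/4}$.

Now take
$$\beta_1=\frac r{dHL}+\beta_{\min},\qquad\Delta=\frac{768D}{\beta_1}.$$
Then $\beta_1dHL=O(r)$ and $K/(H\beta_1)\le KdL/r=O(r)$. By (8), Theorem 5.1(b) gives regret $O(R)$ on homogeneous instances. Theorem 5.1(a) gives regret $O(\mathcal R_{\rm inh}^2/R+R)=O(\mathcal R_{\rm inh}^2/R)$ on all instances.

The minimax rates follow by taking $R_0=R_1$ in (i), and taking $R$ at the two endpoints in (ii). ∎

## Appendix C. Proof of Theorem 6.1

**Lower bound.** Put $H=\lceil\bar H\rceil$ and $K=T/\bar H$, and use the homogeneous construction (7). Rewards are determined by the state, and episodes follow one another without a reset. So each $M_\mu$ is a discounted linear mixture MDP. Since $N\ge9K$, Lemma B.4 applies to the first $\lceil T/H\rceil+1\le2K$ episodes.

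Fix $t\le T$, and let $t'\in[t,t+H)$ be the first time from $t$ on at which an episode starts. The rewards from $t$ until just before $t'$ are determined by $s_t$. Compare the algorithm with the policy that knows $\mu$, places the best bet at time $t'$, and opts out in all later episodes.

By Lemmas B.3 and B.4, this policy gains at least $\eta$ in expectation at each of the $H-1$ rewarding stages of the episode starting at $t'$. In later episodes its expected reward is at least the algorithm's. Since $\gamma^H\ge1/8$, in the mixture we have
$$\mathbb E\big[V^*(s_t)-V_t^\pi(s_t)\big]\ge\gamma^{2H}(H-1)\eta\ge c\bar H\epsilon.$$
Sum over $t$ and use $\log K\ge\frac12\log T$. The result is $\Omega(d\bar H^{1.5}\sqrt{T\log T})$.

**Upper bound.** The agent divides time into episodes by ending the current one with probability $1-\gamma$ after each step, independently of everything else. For $K=\lceil4T/\bar H\rceil$ episodes it runs Algorithm 1 with model 0 only ($\Delta=\infty$), and afterwards it acts arbitrarily. We make three changes:

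- Policies are stationary.
- The quantity $\bar r$ is the reward at the last step of the episode.
- In the definition of $L$, the expected number of transitions $K\bar H$ replaces $T$.

Then $\bar r\in[0,1]$, $\mathbb E_\pi\bar r=V^\pi(s)/\bar H$ and $L=\Theta(\log K)=\Theta(\log T)$. As before we may assume $K\ge2L$.

Theorem 4.3 allows episodes of random length. Lemma B.1 holds conditionally on the length, and hence also after averaging over it. Lemma B.2 holds pathwise. So the proof of Theorem 5.1(b), with $\beta_0$ as in (8), gives
$$\mathbb E\sum_{k\le K}\big[V^*(s_1^k)-V^{\pi^k}(s_1^k)\big]=O(\bar Hd\sqrt{KL}).\tag{9}$$

Let $g_t=V^*(s_t)-Q^*(s_t,a_t)\in[0,\bar H]$. Telescoping the Bellman equation shows that the left side of (9) equals the expected sum of $g_t$ over the first $K$ episodes. It also shows that the expected regret equals
$$\sum_{t\le T}\sum_{i\ge0}\gamma^i\,\mathbb Eg_{t+i}\ \le\ \bar H\sum_{t\le2T}\mathbb Eg_t+T\bar H^2\gamma^T.$$

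By the Chernoff bound, the first $K$ episodes cover the first $2T$ steps except with probability $e^{-2T/(3\bar H)}$. The expected regret is therefore at most
$$O(\bar H^2d\sqrt{KL})+3T\bar H^2e^{-2T/(3\bar H)}.$$
The second term is $O(1)$ because $\bar H\le T/\bar H$. The first is $O(d\bar H^{1.5}\sqrt{T\log T})$. ∎
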